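# INERTIA OF SYMMETRIC MATRICES VIA EXACT AND APPROXIMATE QUADRATIC PROGRAMMING DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a quadratic program with symmetric matrix $Q$ and its Wolfe dual be locally solved at the same Karush-Kuhn-Tucker point. Han and Mangasarian showed that $Q$ is then positive semidefinite, provided that $x^TQx=0$ implies $Qx=0$ on the critical cone. We drop this proviso and also allow errors. Let $Q$ have $n_+$ positive and $n_-$ negative eigenvalues. Exact local solution of both programs forces $n_-\le n_+$, and every such $Q$ occurs. If the primal and dual second order conditions hold only with relative error $\varepsilon\in(0,1)$, and the critical cone has $F$ faces, then

$$n_-\le n_++\frac{2\log F}{\log(1/\varepsilon)}.$$

For every $Q$ with $1\le n_+<n_-$ this is best possible up to a factor 500 in $\varepsilon$. The same bound holds under approximate weak duality for a feasible pair, with the recession cone in place of the critical cone. The proof uses Gromov's waist inequality.

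AMS Subject Classifications: 90C20, 15A63, 52B05

Key Words: Inertia, quadratic programming, duality, polyhedral cones, waist inequality

## 1. INTRODUCTION

Consider the dual quadratic programs of Dorn and Wolfe [3,15]

$$\text{(1a)}\qquad \underset{x}{\text{Minimize}}\ \ \tfrac12x^TQx+p^Tx\quad\text{subject to}\quad Ax\le b,\ \ Cx=d$$

$$\text{(1b)}\qquad \underset{x,u,v}{\text{Maximize}}\ \ -\tfrac12x^TQx-b^Tu-d^Tv\quad\text{subject to}\quad Qx+A^Tu+C^Tv+p=0,\ \ u\ge0$$

in which $Q$ is a real symmetric $n\times n$ matrix and $A$ has $m$ rows. A Karush-Kuhn-Tucker (KKT) point is a feasible point $(\bar x,\bar u,\bar v)$ of (1b) such that $\bar x$ is feasible for (1a) and $\bar u^T(A\bar x-b)=0$. When $Q$ is positive semidefinite, such a point solves both programs. We ask how many negative eigenvalues $Q$ can have if a KKT point solves both programs, or nearly does.

Let $J$ index the inequalities with $\bar u_i>0$, let $K$ index those that are active with $\bar u_i=0$, and let $I$ index the inactive ones. The critical cone and its conjugate are

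$$\text{(2)}\qquad \Gamma:=\{x\mid A_Jx=0,\ A_Kx\le0,\ Cx=0\},\qquad \Gamma^Q:=\{y\mid y^TQx\le0\ \ \forall x\in\Gamma\}.$$

The conjugate of any other cone is defined in the same way. Our starting point is the following theorem of Han and Mangasarian, which they state for inequality constraints.

**1.1 Theorem** [9, Theorem 3.1(i)] Let (1a) and (1b) be feasible. Then $Q$ is positive semidefinite if and only if some KKT point locally solves both programs and satisfies

$$\text{(3)}\qquad x\in\Gamma,\ \ x^TQx=0\ \Rightarrow\ Qx=0.$$

The theorem gives no bound on the number of negative eigenvalues if (3) fails, or if either optimality hypothesis fails by a small amount. To cover both situations, let $Q=Q_+-Q_-$ be the spectral splitting of $Q$ into positive semidefinite matrices of ranks $n_+$ and $n_-$. For $s,t>0$ we call a KKT point an **$(s,t)$-solution** if

- $\bar x$ locally solves (1a) after $\frac{1-s}{2}(x-\bar x)^TQ_-(x-\bar x)$ is added to the objective, and
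- $(\bar x,\bar u,\bar v)$ locally solves (1b) after $\frac{1-t}{2}(x-\bar x)^TQ_-(x-\bar x)$ is subtracted from the objective.

A $(1,1)$-solution is an ordinary local solution of both programs. A parameter below 1 permits an error, and a parameter above 1 demands a margin. Put

$$\text{(4)}\qquad \theta:=\sqrt{st},\qquad \varepsilon:=\frac{1-\theta}{1+\theta}.$$

For $s=t$, the second order conditions (5) below read $x^TQx\ge-\varepsilon\,x^T(Q_++Q_-)x$ on $\Gamma\cup\Gamma^Q$. In this sense $\varepsilon$ is a relative error.

Theorem 3.1 shows that an $(s,t)$-solution whose critical cone has $F$ faces forces

$$n_-=0\ \text{ if } st>1,\qquad n_-\le n_+\ \text{ if } st=1,\qquad n_-\le n_++\frac{2\log F}{\log(1/\varepsilon)}\ \text{ if } st<1.$$

The first case yields Theorem 1.1 (Corollary 3.2). The second cannot be improved (Theorem 2.1). The third is our main result. For every $Q$ with $1\le n_+<n_-$ it is sharp up to a factor 500 in $\varepsilon$ (Theorem 3.5). Theorem 3.6 is a global version. It implies that $Q$ is the matrix of some feasible pair obeying weak duality if and only if $n_-\le n_+$ (Corollary 3.7).

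Theorem 1.1 rests on the conjugate cone theorem of [10], which was proved by a variant of Moreau's decomposition [13]. That line of work was carried to nonlinear programs in [4,7,8] and to Hilbert space in [5], with definiteness or semidefiniteness as the conclusion. The subspace case is governed by the inertia theorem of [8].

Our case $st>1$ is a modest refinement of [10]. The case $st=1$ has two further relatives. One is the theorem of Burachik and Svaiter [2] on convex functions which, together with their conjugates, majorize the duality product. The other, closer one is the description by Muñoz, Paat and Serrano [14] of full-dimensional maximal homogeneous-quadratic-free sets by nonexpansive maps between spheres. Their maps are piecewise isometric when the set is polyhedral, which implies $n_-\le n_+$ for such sets.

For $st<1$, the closest work we know is that of Ben-Tal and Nemirovski [1] on polyhedral approximation of the second order cone, which corresponds to $n_+=1$. Our examples adapt their construction. The bound for arbitrary $n_+$ requires counting the pieces of a piecewise linear map $\mathbb R^{n_-}\to\mathbb R^{n_+}$ that nearly preserves norms. We count the pieces that meet one large fiber, which the following theorem of Gromov supplies. Here $\gamma_N$ is the standard Gaussian measure on $\mathbb R^N$ and $B^N$ is the closed Euclidean unit ball.

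**1.2 Theorem** [6], [12, Theorem 1.1] (Gaussian waist inequality) Let $1\le\ell\le N$ and let $\psi:\mathbb R^N\to\mathbb R^\ell$ be continuous. Then some fiber $X=\psi^{-1}(z)$ satisfies

$$\gamma_N(X+\rho B^N)\ge\gamma_\ell(\rho B^\ell)\qquad\text{for all }\rho>0.$$

We need two elementary lemmas. Write $Q_+=U^TU$ and $Q_-=V^TV$, where $U$ has $n_+$ rows and $V$ has $n_-$ rows. The map $x\mapsto(Ux,Vx)$ is onto $\mathbb R^{n_+}\times\mathbb R^{n_-}$ and has kernel $\ker Q$. All norms are Euclidean.

**1.3 Lemma** (Second order conditions) The critical cone of an $(s,t)$-solution satisfies

$$\text{(5a)}\qquad |Ux|^2\ge s|Vx|^2\quad\text{for }x\in\Gamma,$$

$$\text{(5b)}\qquad |Uy|^2\ge t|Vy|^2\quad\text{for }y\in\Gamma^Q.$$

Conversely, let $\Gamma=\{x\mid Ax\le0,\ Cx=0\}$ satisfy (5), and let $p$, $b$, $d$ be zero. Then the origin is an $(s,t)$-solution with critical cone $\Gamma$, and it solves both modified programs globally.

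*Proof* Let $x\in\Gamma$. For small $\tau>0$ the point $\bar x+\tau x$ is feasible, and $(Q\bar x+p)^Tx=-\bar u^TAx-\bar v^TCx=0$. The modified primal objective therefore changes by $\frac12\tau^2(|Ux|^2-s|Vx|^2)$. This gives (5a).

Let $y\in\Gamma^Q$. By Farkas' lemma, $Qy=A^Tu+C^Tv$ with $u_K\ge0$ and $u_I=0$. For small $\tau>0$ the point $(\bar x-\tau y,\bar u+\tau u,\bar v+\tau v)$ is dual feasible. The coefficient of $\tau$ in the modified dual objective is

$$\bar x^TQy-b^Tu-d^Tv=(A\bar x-b)^Tu+(C\bar x-d)^Tv=0.$$

So that objective changes by $-\frac12\tau^2(|Uy|^2-t|Vy|^2)$, which gives (5b).

In the converse, the modified objectives are $\frac12(|Ux|^2-s|Vx|^2)$ and $-\frac12(|Ux|^2-t|Vx|^2)$. Every primal feasible $x$ lies in $\Gamma$, and every dual feasible $(x,u,v)$ has $-x\in\Gamma^Q$. The assertion follows from (5). □

Let $G^\circ:=\{w\mid w^Tz\le0\ \forall z\in G\}$ be the polar of a closed convex cone $G$. By Moreau's theorem [13], every point is uniquely a sum of two orthogonal vectors, one in $G$ and one in $G^\circ$. The first is the nearest point projection on $G$, which is continuous. Define

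$$\lambda:=(t/s)^{1/4},\qquad Tx:=(\lambda Ux,Vx).$$

**1.4 Lemma** (Euclidean form) Let $\Gamma\subset\mathbb R^n$ be a polyhedral cone and let $G:=T\Gamma$. Then (5) is equivalent to

$$\text{(6)}\qquad |\xi|^2\ge\theta|\eta|^2\quad\text{for all }(\xi,\eta)\in G\cup G^\circ.$$

Suppose that (6) holds. For $\eta\in\mathbb R^{n_-}$ let $\varphi(\eta)\in\mathbb R^{n_+}$ be twice the first component of the projection of $(0,\eta)$ on $G$. Then

$$\text{(7)}\qquad (1-\varepsilon)|\eta|^2\le|\varphi(\eta)|^2\le|\eta|^2.$$

In particular, if (6) holds and $n_-\ge1$, then $st\le1$ and $n_+\ge1$.

*Proof* Since $\lambda^2s=\theta$, condition (5a) is the inequality (6) on $G$. The map $T'y:=(\lambda^{-1}Uy,-Vy)$ is onto and satisfies $(T'y)^T(Tx)=y^TQx$. Hence $G^\circ=T'\Gamma^Q$. Since $\lambda^2\theta=t$, condition (5b) is the inequality (6) on $G^\circ$.

Let $(0,\eta)=(\xi,\eta')+(-\xi,\eta'')$ be the Moreau decomposition, so that $\varphi(\eta)=2\xi$. Orthogonality gives $\eta'^T\eta''=|\xi|^2$. Thus

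$$|\eta|^2=|\eta'-\eta''|^2+4|\xi|^2\ge4|\xi|^2,$$

while by (6)

$$|\eta|^2=|\eta'|^2+|\eta''|^2+2|\xi|^2\le(2/\theta+2)|\xi|^2.$$

As $1-\varepsilon=2\theta/(1+\theta)>0$, this proves (7). If $\eta\neq0$, then (7) gives $\varepsilon\ge0$ and $\varphi(\eta)\ne0$, which proves the last assertion. □

By a face of a polyhedral cone we mean a nonempty face, the cone itself included. Faces are obtained by turning some of the defining inequalities into equalities. Hence the cone $\Gamma$ in (2) has at most $2^{|K|}$ faces, and a linear preimage of a cone has no more faces than the cone. The same holds for a linear image, because distinct faces of the image pull back to distinct faces.

Section 2 settles the equality-constrained case by linear algebra. Section 3 treats inequality constraints, where the number of faces enters.

## 2. EQUALITY-CONSTRAINED QUADRATIC PROGRAMS

In this section $m=0$, so the critical cone is the subspace $\ker C$.

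**2.1 Theorem** (Characterization of the possible inertias) Let $Q$ be symmetric and not positive semidefinite, let $s,t>0$, and let $r$ be an integer. Some equality-constrained pair (1) with matrix $Q$ and $\operatorname{rank}C=r$ has an $(s,t)$-solution if and only if

$$st\le1\qquad\text{and}\qquad n_-\le\min\{n_+,\ r,\ n-r\}.$$

In that case one can take $p=0$ and $d=0$, with the origin solving both modified programs globally.

*Proof* (Necessity) By Lemmas 1.3 and 1.4, $st\le1$, and the subspaces $G=T(\ker C)$ and $G^\circ=G^\perp$ satisfy (6). So $(\xi,\eta)\mapsto\xi$ is injective on each of them, and each has dimension at most $n_+$. Their dimensions add up to $n_++n_-$, so each has dimension at least $n_-$. Thus $n_-\le n_+$. Also $n_-\le\dim G\le n-r$. Since $T$ is onto, $n_-\le\operatorname{codim}G\le r$.

(Sufficiency) The integer $g:=\min\{n_+,n-r\}$ satisfies $n_-\le g\le n_+$ and $0\le n-r-g\le\dim\ker Q$. Let

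$$G:=\{(\xi,\eta)\mid \xi_i=\eta_i\ \text{ for }i\le n_-,\ \ \xi_i=0\ \text{ for }i>g\}.$$

This subspace has dimension $g$, and on $G^\perp$ we have $\xi_i=-\eta_i$ for $i\le n_-$. Since $\theta\le1$, (6) holds. Let $\Gamma$ be the sum of $T^{-1}G\cap\operatorname{range}Q$ and a subspace of $\ker Q$ of dimension $n-r-g$. Then $\dim\Gamma=n-r$ and $T\Gamma=G$. Choose $C$ with kernel $\Gamma$ and apply Lemmas 1.4 and 1.3. □

## 3. INEQUALITY-CONSTRAINED QUADRATIC PROGRAMS

We return to the general pair (1). Equality constraints may be present, but they do not enter the bounds.

**3.1 Theorem** (Inertia bounds) Let (1) have an $(s,t)$-solution whose critical cone has $F$ faces, and let $\varepsilon$ be given by (4).

(i) If $st>1$, then $Q$ is positive semidefinite.

(ii) If $st=1$, then $n_-\le n_+$.

(iii) If $st<1$, then

$$\text{(8)}\qquad n_-\le n_++\frac{2\log F}{\log(1/\varepsilon)}\le n_++\frac{2|K|}{\log_2(1/\varepsilon)}.$$

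*Proof* By Lemmas 1.3 and 1.4, the cone $G=T\Gamma$ satisfies (6), and (i) follows. Now let $st\le1$, so that $0\le\varepsilon<1$. The second inequality in (8) holds because $F\le2^{|K|}$. For the rest we may assume that $\delta:=n_--n_+\ge1$. Then $n_+\ge1$ by Lemma 1.4. We shall prove

$$\text{(9)}\qquad F\varepsilon^{\delta/2}\ge1.$$

For $\varepsilon=0$ this is a contradiction, which gives (ii). For $\varepsilon>0$ it gives (iii).

*Step 1. The map $\varphi$ has at most $F$ convex linear pieces.* For each face $\Phi$ of $G$ consider the polyhedral cone

$$\Omega_\Phi:=\Phi+(G^\circ\cap\Phi^\perp).$$

By Moreau's theorem, the projection on $G$ agrees on $\Omega_\Phi$ with the orthogonal projection on the span of $\Phi$. These cones cover the whole space. Indeed, if $z=z'+z''$ is a Moreau decomposition with $z'\in G$, then $\Phi=G\cap\{z''\}^\perp$ is a face and $z\in\Omega_\Phi$.

Hence $\mathbb R^{n_-}$ is covered by the closed convex cones

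$$D_\Phi:=\{\eta\mid(0,\eta)\in\Omega_\Phi\},$$

of which there are at most $F$. On $D_\Phi$ the continuous map $\varphi$ agrees with a linear map $L_\Phi:\mathbb R^{n_-}\to\mathbb R^{n_+}$.

*Step 2. Choice of a fiber.* Fix $0<\sigma<\sqrt{1-\varepsilon}$. For each $\Phi$, the $n_+\times n_-$ matrices $E$ with $\operatorname{rank}(L_\Phi+E)<n_+$ form a proper algebraic set. So there is an $E$ of operator norm at most $\sigma$ such that every $L_\Phi+E$ has rank $n_+$. Put $\psi(\eta):=\varphi(\eta)+E\eta$. By (7),

$$(\sqrt{1-\varepsilon}-\sigma)|\eta|\le|\psi(\eta)|\le(1+\sigma)|\eta|.$$

Thus the fibers of $\psi$ are compact, and

$$\text{(10)}\qquad \psi(\eta_0)=\psi(\eta)\ \Rightarrow\ |\eta_0|\ge c|\eta|,\qquad\text{where }c:=\frac{\sqrt{1-\varepsilon}-\sigma}{1+\sigma}\in(0,1).$$

Let $X$ be the fiber of $\psi$ given by Theorem 1.2. It is the union of the compact convex sets $X\cap D_\Phi$. Each of these lies in a fiber of $L_\Phi+E$, which is an affine subspace of dimension $\delta$.

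*Step 3. The contribution of one piece.* Let $Y=X\cap D_\Phi$ be nonempty. Write its containing affine subspace as $a+W$, where $\dim W=\delta$ and $a\in W^\perp$. With respect to the splitting $\mathbb R^{n_-}=W\times W^\perp$,

$$Y+\rho B^{n_-}\subset\big((Y-a)+\rho B_W\big)\times\big(a+\rho B_{W^\perp}\big),$$

where $B_W$ and $B_{W^\perp}$ are the unit balls of the two subspaces. Gaussian measure is a product measure for this splitting, and $\dim W^\perp=n_+$.

As $\rho\downarrow0$, the measure of the first factor tends to that of the compact set $Y-a$. The measure of the second factor, divided by $\gamma_{n_+}(\rho B^{n_+})$, tends to $e^{-|a|^2/2}$. Therefore

$$\text{(11)}\qquad \limsup_{\rho\downarrow0}\frac{\gamma_{n_-}(Y+\rho B^{n_-})}{\gamma_{n_+}(\rho B^{n_+})}\le(2\pi)^{-\delta/2}\int_Ye^{-|\eta|^2/2}\,d\eta,$$

where $d\eta$ is Lebesgue measure on $a+W$.

Let $\eta_0$ be the point of $Y$ nearest the origin. For $\eta\in Y$, convexity gives $\eta_0^T(\eta-\eta_0)\ge0$. Together with (10) this yields

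$$|\eta-\eta_0|^2\le|\eta|^2-|\eta_0|^2\le(1-c^2)|\eta|^2.$$

So the right side of (11) is at most

$$(2\pi)^{-\delta/2}\int_{a+W}\exp\Big(-\frac{|\eta-\eta_0|^2}{2(1-c^2)}\Big)\,d\eta=(1-c^2)^{\delta/2}.$$

*Step 4. Summation.* Adding (11) over the pieces of $X$ and using Theorem 1.2, we get $1\le F(1-c^2)^{\delta/2}$. As $\sigma\downarrow0$ we have $1-c^2\to\varepsilon$, and (9) follows. □

Theorem 1.1 is recovered from the following corollary by taking $t=1$. The corollary also shows that under (3) the dual need only be solved approximately.

**3.2 Corollary** (Characterization of positive semidefinite matrices) Let $(\bar x,\bar u,\bar v)$ be a KKT point such that $\bar x$ locally solves (1a). Let $t_0\in[0,1]$ be the least nonnegative number with $x^TQ_-x\le t_0\,x^TQ_+x$ on $\Gamma$. Then $Q$ is positive semidefinite if and only if the point is a $(1,t)$-solution for some $t>t_0$. Moreover, (3) holds if and only if $t_0<1$.

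*Proof* Local optimality of $\bar x$ gives (5a) with $s=1$, so $t_0$ exists. If $Q$ is positive semidefinite, then $Q_-=0$, and by convex duality the point is a $(1,t)$-solution for every $t>0$.

Conversely, let it be a $(1,t)$-solution with $t>t_0$. Choose $s>1/t$ with $st_0\le1$. Then (5) holds with $st>1$, and Lemma 1.4 gives $n_-=0$.

Finally, (3) says that $|\eta|<|\xi|$ at every nonzero point $(\xi,\eta)$ of the cone $\{(Ux,Vx)\mid x\in\Gamma\}$. This cone is polyhedral, so its intersection with the unit sphere is compact. Hence (3) is equivalent to $t_0<1$. □

The example $Q=\operatorname{diag}(1,-1,-1)$ shows why the number of faces must appear in (8). The circular cone $x_1\ge|(x_2,x_3)|$ satisfies (5) with $s=t=1$, although $n_->n_+$. The inscribed cone over a regular $N$-gon satisfies (5) with $s=1$ and $t=\cos^2(\pi/N)$. It has $F=2N+2$ and $\varepsilon=\tan^2(\pi/(2N))$. Thus $F\varepsilon^{1/2}\to\pi$ as $N\to\infty$, while (9) asserts $F\varepsilon^{1/2}\ge1$.

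We now extend this example to every inertia with $1\le n_+<n_-$. The next two lemmas adapt the construction of Ben-Tal and Nemirovski [1]. The reflection argument in the first follows Kaibel and Pashkovich [11].

**3.3 Lemma** For $j\ge2$ let $P_j\subset\mathbb R\times\mathbb R^2$ be the cone generated by the vectors $(1,\cos(2\pi l/2^j),\sin(2\pi l/2^j))$, $0\le l<2^j$. Then

$$\{(\tau,z)\mid |z|\le\tau\cos(\pi/2^j)\}\subset P_j\subset\{(\tau,z)\mid|z|\le\tau\}.$$

The cone $P_j$ has at most $\frac52\cdot2^j$ faces. It is a linear image of a cone defined by $2j$ homogeneous linear inequalities.

*Proof* The inclusions express the inradius and circumradius of a regular polygon. The number of faces is $2^{j+1}+2\le\frac52\cdot 2^j$.

Let $Z_i$ be the cone generated by the first $2^i$ generators, so that $Z_j=P_j$. The cone $Z_1$ is a linear image of a quadrant. For $i<j$, take the plane through the $\tau$-axis that bisects the angle between the last generator of $Z_i$ and the next generator. The cone $Z_i$ lies on one side of this plane, say $a^Tw\ge0$ with $|a|=1$. The cone $Z_{i+1}$ is the convex hull of $Z_i$ and its mirror image. Hence

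$$Z_{i+1}=\{w-\mu a\mid w\in Z_i,\ 0\le\mu\le2a^Tw\}.$$

Indeed, the right side is convex, contains both cones, and consists of segments joining them. Each of the $j-1$ steps adds two inequalities. □

**3.4 Lemma** Let $n_+\ge1$, let $\delta:=n_--n_+\ge1$, and let $r\ge2$ be an integer. Put $\beta:=\pi/2^r$ and $\kappa:=\sin(2\beta)/(2\beta)$. There is a polyhedral cone $G\subset\mathbb R^{n_+}\times\mathbb R^{n_-}$ such that

(a) (6) holds with $\kappa$ in place of $\theta$;

(b) $G$ has at most $(5\cdot2^r)^\delta$ faces;

(c) $G$ is a linear image of a cone defined by homogeneous linear equations and at most $2\delta(r+1)$ homogeneous linear inequalities.

*Proof* For $h\ge0$ let $\delta_h:=\lfloor\delta/2^h\rfloor$ and $e_h:=\delta_h-\delta_{h+1}=\lceil\delta_h/2\rceil$. Then

$$\text{(12)}\qquad \sum_{h\ge0}e_h=\delta,\qquad\sum_{h\ge0}he_h=\sum_{h\ge1}\delta_h\le\delta.$$

Start with the list of variables $\eta_1,\dots,\eta_{n_-}$. In round $h=0,1,\dots$, choose $e_h$ disjoint pairs from the list. Replace each pair $z$ by a new variable $\tau$, subject to $(\tau,z)\in P_{r+h}$. This is possible because before round $h$ the list has $n_++\delta_h\ge2e_h$ entries. After finitely many rounds the list is a vector $\zeta\in\mathbb R^{n_+}$.

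Let $H$ be the cone of all values of the old and new variables that satisfy these $\delta$ constraints. Let $G$ be the set of the corresponding points $(\sqrt\kappa\,\zeta,\eta)$.

(a) By Lemma 3.3, no replacement decreases the norm of the list. So $|\zeta|\ge|\eta|$ on $H$, which gives the required inequality on $G$.

For any $\eta$ we obtain a point of $H$ by taking $\tau=|z|/\cos(\beta/2^h)$ throughout round $h$. Round $h$ then multiplies the norm of the list by at most $1/\cos(\beta/2^h)$. Since $\prod_{h\ge0}\cos(\beta/2^h)=\kappa$, this point has $|\zeta|\le|\eta|/\kappa$. Thus every $\eta$ occurs in some $(\xi,\eta)\in G$ with $|\xi|\le|\eta|/\sqrt\kappa$. If $(\xi',\eta)\in G^\circ$, then

$$|\eta|^2\le-\xi'^T\xi\le|\xi'|\,|\eta|/\sqrt\kappa,$$

and so $|\xi'|^2\ge\kappa|\eta|^2$.

(b) The cone $H$ is a linear preimage of the product of the $\delta$ polygonal cones, and $G$ is a linear image of $H$. By Lemma 3.3 and (12), the number of faces of $G$ is at most

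$$\prod_{h\ge0}\big(\tfrac52\cdot2^{r+h}\big)^{e_h}\le(5\cdot2^r)^\delta.$$

(c) Represent each polygonal cone as in Lemma 3.3. By (12) this uses $\sum_h2(r+h)e_h\le2\delta(r+1)$ inequalities. □

**3.5 Theorem** (Sharpness of the inertia bound) Let $Q$ be any symmetric matrix with $1\le n_+<n_-$, and put $\delta:=n_--n_+$. Let $s,t>0$ with $st<1$, and let $\varepsilon$ be given by (4).

(i) Some pair (1) with matrix $Q$ has an $(s,t)$-solution. The least possible number $F_*$ of faces of its critical cone satisfies

$$(1/\varepsilon)^{\delta/2}\le F_*\le(500/\varepsilon)^{\delta/2}.$$

(ii) Allow $Q$ to be bordered by any number of zero rows and columns, and allow any number of equality constraints. The least number $m_*$ of inequality constraints in a pair with an $(s,t)$-solution satisfies

$$\tfrac12\,\delta\log_2(1/\varepsilon)\le m_*\le\delta\log_2(80/\varepsilon).$$

*Proof* Both lower bounds follow from (8). For the upper bounds, let $r$ be the least integer with $5\cdot4^{-r}\le\varepsilon$. Then $r\ge2$ and $4^r<20/\varepsilon$. Take $G$, $\beta$ and $\kappa$ from Lemma 3.4. Since $2\beta\le\pi/2$, we have $\kappa\ge2/\pi>1/2$. Also $1-\kappa\le(2\beta)^2/6$. Therefore

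$$\frac{1-\kappa}{1+\kappa}\le\frac{4\pi^2}{9}\,4^{-r}\le5\cdot4^{-r}\le\varepsilon=\frac{1-\theta}{1+\theta}.$$

Hence $\kappa\ge\theta$, and $G$ satisfies (6).

(i) The cone $\Gamma:=T^{-1}G$ has $T\Gamma=G$. By Lemmas 1.4 and 1.3 it is the critical cone of an $(s,t)$-solution. It has at most $(25\cdot4^r)^{\delta/2}\le(500/\varepsilon)^{\delta/2}$ faces.

(ii) Write $G=MH'$, with a matrix $M$ and a cone $H'$ as in Lemma 3.4(c). Border $Q$ with zeros for new variables $w$, and let

$$\Gamma:=\{(x,w)\mid Tx=Mw,\ w\in H'\}.$$

For the bordered matrix, the map of Lemma 1.4 is $(x,w)\mapsto Tx$, and it takes $\Gamma$ onto $G$. Lemmas 1.4 and 1.3 again give an $(s,t)$-solution. The number of inequalities is at most $\delta\log_2(4^{r+1})\le\delta\log_2(80/\varepsilon)$. □

The restriction $n_+\ge1$ is necessary by Lemma 1.4. The ratio of the two bounds in (ii) tends to 2 as $\varepsilon\to0$, and we do not determine the exact constant there.

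We conclude with global results, in which no KKT point is assumed to exist.

**3.6 Theorem** (Inertia bounds via approximate weak duality) Let (1a) and (1b) be feasible and let $s,t>0$. Suppose there is a constant $\alpha$ such that

$$\text{(13)}\qquad \tfrac12x^T(Q_+-sQ_-)x+p^Tx\ \ge\ -\tfrac12y^T(Q_+-tQ_-)y-b^Tu-d^Tv-\alpha$$

for all primal feasible $x$ and all dual feasible $(y,u,v)$. Then (i)–(iii) of Theorem 3.1 hold with $m$ in place of $|K|$, where $F$ is now the number of faces of the recession cone $\Gamma=\{x\mid Ax\le0,\ Cx=0\}$.

*Proof* Fix feasible points $x_0$ and $(y_0,u_0,v_0)$. For $x\in\Gamma$, the ray $x_0+\tau x$, $\tau\ge0$, is primal feasible. The left side of (13) is bounded below on it, so its coefficient of $\tau^2$ is nonnegative. This is (5a).

For $y\in\Gamma^Q$, Farkas' lemma gives $Qy=A^Tu+C^Tv$ with $u\ge0$. The ray $(y_0-\tau y,u_0+\tau u,v_0+\tau v)$ is dual feasible, and the right side of (13) is bounded above on it. This gives (5b).

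By Lemma 1.3, the pair obtained by setting $p$, $b$, $d$ to zero has an $(s,t)$-solution with critical cone $\Gamma$ and $|K|=m$. Apply Theorem 3.1 to that pair. □

**3.7 Corollary** (Characterization of the matrices that admit duality) For a real symmetric matrix $Q$ the following are equivalent.

(a) $Q$ has no more negative than positive eigenvalues.

(b) Some pair (1) with matrix $Q$ has a KKT point that locally solves both programs.

(c) Some pair (1) with matrix $Q$ has both programs feasible and obeys weak duality.

(d) Some pair (1) with matrix $Q$ has both programs feasible and both optimal values finite.

*Proof* Assume (a). If $Q$ is positive semidefinite, the unconstrained program with $p=0$ gives (b) and (c). Otherwise apply Theorem 2.1 with $s=t=1$ and $r=n_-$, noting that $n-r\ge n_+\ge n_-$. The origin then solves both programs globally with value zero, which again gives (b) and (c).

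Clearly (c) implies (d). Theorem 3.1(ii) shows that (b) implies (a). Theorem 3.6 with $s=t=1$ shows that (d) implies (a). □
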